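# Random beats and a drift criterion for intermittent synchronization of pulse-coupled oscillators with analytic phase response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge3$ identical, globally pulse-coupled phase oscillators whose phase response curve (PRC) is analytic across the firing threshold and has a double zero with positive curvature there. We assume that pulses preserve the phase order and that one oscillator can lap the others along a homoclinic connection of the unstable synchronous state. After a small random perturbation of synchrony, the oscillators make such laps, or beats, one at a time. We prove that, with probability close to one, the logarithms of the intervals between beats follow a random walk up to a bounded error, as long as the intervals remain long. The independent increments are values of a function computed from the two-cluster map, which we assume is not identically zero. The homoclinic set attracts most small perturbations locally if and only if the drift of the walk is positive. For PRCs that are positive away from the threshold, we compute the drift in large populations. It is positive for every symmetric such PRC. For $1-\cos\varphi$, large populations synchronize intermittently from a set of positive measure, with a locally riddled basin.

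## 1 Introduction

Neurons, pacemaker cells and fireflies influence each other through short pulses, and a basic problem is to predict from the response of one unit whether a population will synchronize [1]. The classical theorem of Mirollo and Strogatz [2] and later global results [3, 4] impose monotonicity or slope conditions on the phase response curve (PRC). The standard PRC of a type I neuron, $1-\cos\varphi$ [5], is not monotone. It vanishes together with its derivative at the threshold, so the linear stability test of Goel and Ermentrout [6] is also inconclusive.

For PRCs with such flat ends, Lücken and Yanchuk [7, 8] described a different route to synchrony. The synchronous state is unstable, but an oscillator that leaves the cluster travels around the circle and rejoins it from behind. They proved the existence of this homoclinic connection for a family of PRCs. They also observed numerically that the homoclinic set can attract, so that the excursions, called beats, become ever rarer. In their attracting examples the second derivative of the PRC jumps at the threshold.

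The PRC of a smooth limit cycle has no such jump. Without it, the repulsion at one end of the connection and the attraction at the other balance exactly to leading order. In this paper we determine the local stability of the homoclinic set in this balanced situation, for analytic PRCs satisfying assumptions (A1) and (A2) below. The coupling need not be weak, and any $N\ge3$ is allowed.

Although the system is deterministic, the answer is probabilistic. Each beat changes the logarithm of the distance from the homoclinic set by an amount $-f(\theta)$, where $\theta$ describes the timing of the beat relative to the spikes. The long wait before the next beat makes successive values of $\theta$ almost independent. Unless $f\equiv0$, most small perturbations of synchrony stay near the homoclinic set and converge to it precisely when $\Lambda=\int_0^1 f>0$. For a large population and a PRC $Z$ that is positive away from the threshold, $\Lambda$ has the sign of

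$$
\mathcal I(Z)=-\,\mathrm{p.v.}\!\int_0^{2\pi}\frac{Z'(2\pi-\delta)}{Z(\delta)}\,d\delta
\tag{1}
$$

whenever this number is nonzero. Here p.v. denotes the limit of the integrals over $[t,2\pi-t]$ as $t\to0$. For symmetric $Z$ the integral vanishes, and the next term of $\Lambda$ is positive. Neither the position of the maximum of $Z$ nor finitely many derivatives at the threshold decide the stability.

This mechanism differs from that of heteroclinic cycles between hyperbolic saddles, whose stability is read off from eigenvalues [9, 10]. It also differs from that of unstable attractors in delayed networks, which rely on non-invertible dynamics [11]. Irregular dynamics of identical theta neurons with smooth pulses was found numerically by Laing [12].

Our proof borrows two ideas. We use the Watanabe–Strogatz integrals [13, 14] as coordinates, although they are not conserved here. We compare the dynamics with a random walk by cutting and stretching curves, a version of the method of standard pairs used for Fermi acceleration by Dolgopyat [15] and De Simoi [16]. Multiplicative random walks also occur in exponential Fermi acceleration [17]. The main new step is a normal form, with control of two derivatives, for a complete passage through the degenerate synchronous state.

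Section 2 introduces the system, and Sec. 3 defines $f$. The stability results are stated in Sec. 4 and proved in Secs. 5 and 6. Section 7 treats large populations and examples. The normal form and the large-$N$ expansion are derived in the Appendix.

## 2 The system

Each of $N\ge3$ phases grows with unit speed. When one of them reaches $2\pi$, it is reset to $0$ and every other phase jumps according to

$$
\varphi_i\mapsto\mu(\varphi_i)=\varphi_i+\frac{\varkappa}{N}Z(\varphi_i),\qquad \varkappa>0 .
\tag{2}
$$

Throughout we assume:

**(A1)** $Z$ is real-analytic and $2\pi$-periodic, $Z(0)=Z'(0)=0$, $g:=\mu''(0)>0$, and $\mu'>0$ everywhere.

A *state* is a vector of phases modulo a common shift. It is constant between spikes, and a spike of oscillator $k$ acts by the diffeomorphism

$$
P_k:\ \varphi_i\mapsto\varphi_k+\mu(\varphi_i-\varphi_k).
$$

The cyclic order is preserved. We number the oscillators in their firing order and write $\Omega$ for the set of states with distinct phases in this order. The return map is $K=P_N\circ\dots\circ P_1$. Let $F$ be $P_1$ followed by the relabelling $i\mapsto i-1 \pmod N$. Then $K=F^N$.

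Let $d_i\in(0,2\pi)$ be the lead of oscillator $i$ over its successor $i+1$, so that $\sum d_i=2\pi$. The *height* of a state is

$$
h=-\frac1N\sum_{i=1}^N\log\sin\frac{d_i}{2}.
\tag{3}
$$

We put $h=+\infty$ if two phases coincide. On $\Omega$ we also write

$$
W_i:=-\cot\frac{\varphi_1-\varphi_i}{2}=X+qs_i\quad(2\le i\le N),\qquad q>0,\quad -1=s_2<\dots<s_N=1 .
\tag{4}
$$

The *shape* $s=(s_i)$ ranges over an open simplex $\mathcal S$ of dimension $N-3$. It determines the points $e^{\mathrm i\varphi_k}$ up to a Möbius transformation of the circle, and is invariant under such transformations. Relabelling therefore induces a diffeomorphism $\chi$ of $\mathcal S$ with $\chi^N=\mathrm{id}$.

## 3 Dynamics along the homoclinic connection

Let $\Gamma_j$ be the circle of states in which all oscillators other than $j$ coincide, and let $\Gamma=\bigcup_j\Gamma_j$. In the coordinate $\delta=d_1$, the restriction of $K$ to $\Gamma_1$ is the two-cluster map of [7],

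$$
Y(\delta)=\mu^{N-1}\big(2\pi-\mu(2\pi-\delta)\big).
$$

At both $0$ and $2\pi$ we have $Y'=1$ and $Y''=a_0:=(N-2)g>0$. In particular, the synchronous state is unstable. Our second standing assumption is that $\Gamma_1$ is a homoclinic connection:

**(A2)** $Y(\delta)>\delta$ for $0<\delta<2\pi$.

We use the classical Fatou coordinates of an analytic parabolic fixed point [18, §21]. In our setting they give increasing analytic diffeomorphisms $\Phi,\Phi_+:(0,2\pi)\to\mathbb R$, each conjugating $Y$ to translation by $1$. Near $0$ for $\Phi$, and near $2\pi$ for $\Phi_+$, they have the form

$$
-\frac1{a_0}\cot\frac\delta2+\mathrm{const}\cdot\log\sin\frac\delta2+(\text{a function that is }C^\infty\text{ up to the endpoint}).
\tag{5}
$$

Moreover, on a complex neighbourhood of any $\delta\in(0,2\pi)$, the iterates $Y^n$ approach the endpoints at a uniform rate $O(1/|n|)$ as $n\to\pm\infty$. We normalize $\Phi(\pi)=0$.

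Put $\nu=(N-2)/N$. In one return near $\Gamma_1$, each of the $N-2$ gaps inside the cluster is multiplied by $\mu'(2\pi-\delta)$, to first order. Hence $h\circ K-h$ extends to $\Gamma_1$ as

$$
\psi(\delta)=-\nu\log\mu'(2\pi-\delta)-\frac2N\log\frac{\sin(Y(\delta)/2)}{\sin(\delta/2)} .
$$

This function is analytic on the circle. It vanishes at least to second order at $0$, because the linear terms cancel. The total gain of height along the homoclinic orbit $\delta_n=\Phi^{-1}(\theta+n)$ is

$$
f(\theta)=\sum_{n\in\mathbb Z}\psi(\delta_n)=-\nu\lim_{m\to\infty}\sum_{|n|\le m}\log\mu'(2\pi-\delta_n).
\tag{6}
$$

The second equality holds because the sines telescope and $\sin(\delta_n/2)\sim1/(a_0|n|)$. The first series converges uniformly on small complex neighbourhoods, so $f$ is analytic and $1$-periodic. We define

$$
\Lambda=\int_0^1f(\theta)\,d\theta,\qquad M=\max|f|,
$$

and call $\Lambda$ the *drift*.

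## 4 Stability of the synchronous state

A *beat* occurs when an oscillator reaches the threshold with a lead of at least $\pi$ over its successor, having reached it the previous time with a lead less than $\pi$. Let $T_0$ be the number of spikes before the first beat, and $T_k$ the number between the $k$-th and the $(k+1)$-st.

An orbit *synchronizes intermittently* if:

- it converges to $\Gamma$;
- it has infinitely many beats, and $T_k\to\infty$;
- for each neighbourhood of the synchronous state, it spends a bounded number of spikes outside that neighbourhood between consecutive beats.

Along such an orbit, the order parameter $|N^{-1}\sum_j e^{\mathrm i\varphi_j}|$ has time average $1$ and lower limit at least $1-2/N$.

We perturb synchrony at random:

$$
\varphi_i(0)=\pi+\varepsilon\omega_i ,
\tag{7}
$$

where $\omega\in\mathbb R^N$ has an arbitrary fixed probability density. After renumbering, $\omega_1>\dots>\omega_N$.

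**Theorem 1.** *Assume (A1), (A2) and $f\not\equiv0$.*

*(a) If $\Lambda>0$, then for every neighbourhood $U$ of $\Gamma$ the following has probability tending to $1$ as $\varepsilon\to0$: the orbit stays in $U$, synchronizes intermittently, and satisfies $k^{-1}\log T_k\to\Lambda$.*

*(b) If $\Lambda\le0$, then for every $\eta>0$ there is a neighbourhood $U$ of $\Gamma$ such that, for all small $\varepsilon$, the orbit leaves $U$ with probability at least $1-\eta$.*

*(c) If $\Lambda>0$ and $\min f<0$, then for every $\eta>0$ there is a neighbourhood $U$ of $\Gamma$ with the following property. For all small $\varepsilon$, with probability at least $1-\eta$, the initial state behaves as in (a) and is also a limit of initial states whose orbits leave $\overline U$.*

In case (a), $\Gamma$ attracts a set of positive Lebesgue measure, as in Milnor's concept of an attractor [19]. Leaving $\overline U$ is an open condition. In case (c), every neighbourhood of the synchronizing states described there thus contains a set of positive measure that escapes from $U$. This is the sense in which we call the basin locally riddled, following [20].

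Behind Theorem 1 is a description of the whole sequence of beats. For independent variables $\vartheta_1,\vartheta_2,\dots$, uniform on $[0,1]$, put

$$
S_k=\log\frac1\varepsilon+f(\vartheta_1)+\dots+f(\vartheta_k),\qquad k_H=\inf\{k:S_k<H\}\le\infty .
$$

**Theorem 2.** *Assume (A1), (A2) and $f\not\equiv0$, and let $\eta>0$. There are constants $C$ and $H$ such that, for all small $\varepsilon$, the state (7) and the variables $\vartheta_k$ can be realized on one probability space so that the following holds with probability at least $1-\eta$. For every integer $0\le k\le k_H$, the $(k+1)$-st beat takes place, it is made by oscillator $k+1 \pmod N$, and*

$$
|\log T_k-S_k|\le C .
$$

*During these $T_k$ spikes, $|h-S_k|\le C$ and the distance from $\Gamma$ is at most $Ce^{-S_k}$.*

The error does not grow with $k$, even if $k_H=\infty$.

## 5 From one beat to the next

We write $O_2(e)$ for a term that is bounded by a constant times $e$, together with its first and second derivatives. The following normal form is proved in Appendices 9.1–9.3.

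**Proposition 3.** *There are smooth functions $\theta,u$ on an open subset of $\Omega$, and a smooth function $\ell>0$ on $\mathcal S$, with the following properties. For each compact $\mathcal S_0\subset\mathcal S$ and each $\lambda\in(0,1)$ there is $u_*$ such that $(\theta,u,s)$ are coordinates on a set of states filling*

$$
Q=\Big\{u\ge u_*,\ \ s\in\mathcal S_0,\ \ -(1-\lambda)\,\ell(\chi^{-1}s)\,e^u\le\theta\le\tfrac34\,\ell(s)\,e^{u-M}\Big\}.
$$

*(i) On $Q$,*

$$
K(\theta,u,s)=(\theta+1,u,s)+O_2\Big(\frac{e^{-u}}{1+|\theta|}\Big).
$$

*(ii) On the part of $Q$ where $\theta\ge\frac14\ell(s)e^{u-M}$,*

$$
F(\theta,u,s)=\Big(\theta-\ell(s)e^{u+f(\theta)}+O_2(u),\ \ u+f(\theta)+O_2(e^{-u}),\ \ \chi s+O_2(e^{-u})\Big).
$$

*(iii) On $Q$ we have $h=u+O(1)$ and $d_2,\dots,d_{N-1}=O(e^{-u})$. Moreover, $d_1-\Phi^{-1}(\theta)\to0$ uniformly as $u\to\infty$.*

*(iv) Let $\omega$ range over a compact subset of $\{\omega_1>\dots>\omega_N\}$. If $\mathcal S_0$ is large enough and $\lambda$ small enough, the states $e^{-t}\omega$ lie in $Q$ for large $t$. As functions of $t$, they satisfy, uniformly in $\omega$,*

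$$
\theta=-A_\omega e^t+O_2(t),\qquad u=t+B_\omega+O_2(e^{-t}),\qquad s=s_\omega+O_2(e^{-t}),
$$

*where $A_\omega>0$, $B_\omega$ and $s_\omega$ are continuous in $\omega$.*

### 5.1 A single passage

Since $\chi$ has finite order, $\mathcal S$ carries a complete $\chi$-invariant Riemannian metric. Fix a compact $\chi$-invariant set $\mathcal S_1$, let $\mathcal S_0$ be its closed $3$-neighbourhood, and take $\lambda\le e^{-2M}/10$. We consider states with large $u$ and with shape within distance $2$ of $\mathcal S_1$.

Suppose that $\theta$ and $\theta+n$ lie between $-(1-2\lambda)\ell(\chi^{-1}s)e^u$ and $\frac23\ell(s)e^{u-M}$. Then

$$
K^n(\theta,u,s)=(\theta+n,u,s)+O_2(ue^{-u}).
\tag{8}
$$

Indeed, by induction the iterates stay in $Q$, and the errors in (i) add up to at most a constant times

$$
\sum_{|j|\le Ce^u}\frac{e^{-u}}{1+|j|}=O(ue^{-u}).
$$

The derivative $DK^n$ is a product of matrices $I+E_j$ with $\sum\|E_j\|=O(ue^{-u})$. The second derivative is a sum of terms, each consisting of one factor $D^2K$ and bounded partial products. This proves (8).

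Now start with $\theta\in[-1,2]$. Apply $K^n$ with $n=(\frac12+o(1))\ell(s)e^{u-M}$, then $F$, and then $K^m$, where $m$ is chosen to bring the first coordinate back to $[-1,2]$. We call this a *passage*. By (ii) and the choice of $\lambda$, estimate (8) applies to both powers of $K$. The resulting state $(\theta',u',s')$ satisfies

$$
u'=u+f(\theta)+O(ue^{-u}),\qquad \operatorname{dist}(s',\chi s)=O(ue^{-u}),\qquad n+m=\ell(s)e^{u'}+O(u).
\tag{9}
$$

By (iii), while the first coordinate increases through $Q$, the lead $d_1$ crosses $\pi$ upwards exactly once. This happens within boundedly many spikes of the visit to $[-1,2]$. The lead of oscillator $N$ crosses $\pi$ only downwards, and the other leads remain small. So each visit corresponds to exactly one beat, and the relabelling in $F$ hands the next beat to the next oscillator. The logarithm of the number of spikes between the two beats is $u'+O(1)$. In between, $h=u'+O(1)$ and the distance from $\Gamma$ is $O(e^{-u'})$.

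### 5.2 Stretching of curves

A *flat curve of level $L$* is a graph $\theta\mapsto(\theta,u(\theta),s(\theta))$ over a closed interval $J\subset[0,1]$ such that $\min u=L$, $|J|\ge1-e^{-L/2}$, and the first two derivatives of $u$ and $s$ are bounded by $e^{-L/2}$.

**Lemma 4.** *Let $f$ be nonconstant. For every sufficiently small $c\in(0,\frac12)$ and every flat curve of large level $L$, there are finitely many disjoint closed intervals $I_j\subset J$ with*

$$
|I_j|\le e^{-L/2},\qquad \sum_j|I_j|\ge1-e^{-cL},
$$

*such that a passage maps the piece over $I_j$ onto a flat curve, with*

$$
\Big|\frac{d\theta'}{d\theta}\Big|=\frac{1+O(e^{-L/2})}{|I_j|}\quad\text{on }I_j .
\tag{10}
$$

*Proof.* Use the same $n$ for the whole curve, and denote its image under $FK^n$ by $(y(\theta),u^*(\theta),s^*(\theta))$. Dots denote derivatives in $\theta$. By (8) and (ii),

$$
y=n-e^{w}+O_2(L),\qquad w=u(\theta)+f(\theta)+\log\ell(s(\theta)).
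$$

Each of $w-f$, $u^*-f$ and $s^*$ is a constant plus $O_2(e^{-L/2})$.

The analytic function $\dot f$ has finitely many zeros in $[0,1]$, of orders at most some $p$. Remove their neighbourhoods of radius $Ce^{-L/(4p)}$, with $C$ so large that $|\dot f|\ge e^{-L/4}$ on the rest of $J$. The rest consists of boundedly many intervals, on which

$$
|\dot y|\asymp e^L|\dot f|\ge e^{3L/4},\qquad \ddot y=O(e^L).
$$

On these intervals $(u^*,s^*)$ is a function of $y$. Its first derivative is $O(|\dot f|/|\dot y|)=O(e^{-L})$, and its second derivative is

$$
O\big(|\dot y|^{-2}+|\dot f|\,e^L|\dot y|^{-3}\big)=O(e^{-3L/2}).
$$

Also, $\frac{d}{dy}\log|\dot y|=\ddot y/\dot y^2=O(e^{-L/2})$.

Put $b=e^{-3L/4}$. Whenever $y$ maps a subinterval of one of the remaining intervals onto $[-m,-m+1]$, with $m$ an integer, take as an $I_j$ the part that is mapped onto $[-m+b,-m+1-b]$. These intervals are disjoint and have length $O(b)$. The margins and the incomplete end pieces have total length $O(b)$. The length bounds follow for any $c<1/(4p)$.

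Finally, apply $K^m$. By (8), $\theta'=y+m+O_2(Le^{-L})$ as a function of $y$, and the other coordinates change by $O_2(Le^{-L})$. The image is thus a graph over a subinterval of $[0,1]$ of length at least $1-3b$, with first and second derivatives $O(Le^{-L})$. Its level is $L+O(1)$, so it is flat. The bound on the variation of $\log|\dot y|$ gives (10). ∎

## 6 Statistics of the beats

### 6.1 Comparison with a random walk

Let $f$ be nonconstant. The function $c\mapsto\int_0^1e^{-cf}$ is strictly convex, so we can fix $c$ in Lemma 4 such that $\int_0^1e^{-cf}\ne1$.

**Lemma 5.** *Let $H$ be large and $\rho=e^{-cH/2}$. Let $\gamma_0$ be a flat curve of level $L_0\ge H$ with shapes within distance $1$ of $\mathcal S_1$, and put $\tilde S_k=L_0+\sum_{i\le k}f(\vartheta_i)$. A point of $\gamma_0$ with uniformly distributed $\theta$ can be coupled with the $\vartheta_i$ so that the following holds with probability $1-O(\rho)$. For every $k$ up to and including the first index with $\tilde S_k<H$, the point lies after $k$ passages on a flat curve of level $\tilde S_k+O(\rho)$, with shapes within distance $1+O(\rho)$ of $\mathcal S_1$. The constants do not depend on $H$ or $\gamma_0$.*

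*Proof.* Let $k_*$ be the first index with $\tilde S_k<H-2$. Put $V_k=e^{-c\tilde S_k}$ and $\Xi=\sum_{k<k_*}V_k$. For each $n$,

$$
\mathbb E\,V_{n\wedge k_*}-V_0=\Big(\int_0^1e^{-cf}-1\Big)\,\mathbb E\sum_{k<n\wedge k_*}V_k .
$$

The left side has modulus at most $e^{-c(H-2-M)}$. Hence

$$
\mathbb E\,\Xi=O(\rho^2).
\tag{11}
$$

A *chain* is a sequence of flat curves $\gamma_0,\gamma_1,\dots$, of levels $L_k$, in which $\gamma_{k+1}$ is the image of the piece of $\gamma_k$ over one of the intervals of Lemma 4. Denote this interval by $I^{(k)}$, and regard it as part of the chain. A chain ends at the first $k$ with $L_k<H-1$, if there is one, and is infinite otherwise. We call it *admissible* if $\sum e^{-cL_k}\le\rho$, where the terminal index is omitted. By (9), the shapes differ from $\chi^k$ of the initial shapes by $O(\rho)$ as long as the partial sums obey this bound. So Lemma 4 remains applicable.

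The variables $\vartheta_i$ generate a chain if we choose $I^{(k)}$ to be the interval containing $\vartheta_{k+1}$. We stop with failure if there is no such interval, or if the partial sum exceeds $\rho$. Applying (9) to the point of $\gamma_k$ over $\vartheta_{k+1}$ gives

$$
L_{k+1}=L_k+f(\vartheta_{k+1})+O(e^{-L_k/2}).
$$

Thus $|L_k-\tilde S_k|=O(\rho)<1$ until failure. In particular, at nonterminal indices $k<k_*$ and $e^{-cL_k}\le2V_k$. By (11), the probability of failure is at most

$$
2\,\mathbb E\,\Xi+\mathbb P(\Xi>\rho/2)=O(\rho).
$$

Without failure, the chain is admissible and does not end before $\tilde S_k<H$.

An actual point of $\gamma_0$ also selects intervals, namely those containing its successive first coordinates. Consider the first $k$ steps of an admissible chain. The $\vartheta_i$ produce them with probability $\prod_{i<k}|I^{(i)}|$. By (10) and the chain rule, the points of $\gamma_0$ that follow them have probability at least

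$$
e^{-C\rho}\prod_{i<k}|I^{(i)}| .
$$

A closed set of admissible chains is the decreasing intersection, over $k$, of the unions of the cylinders of depth $k$ that meet it. The inequality between the two probabilities therefore extends to closed sets of admissible chains, and by regularity to Borel sets. So the two laws have a common part of mass $1-O(\rho)$ on admissible chains. Couple them to agree on this part, and extend the coupling to the point and the $\vartheta_i$ by conditional distributions. ∎

### 6.2 Proof of Theorem 2

Up to probability $\eta/2$, the vector $\omega$ lies in a compact subset of $\{\omega_1>\dots>\omega_N\}$. Choose $\mathcal S_1$ to contain the corresponding shapes $s_\omega$. Choose $\lambda$ so small that (8) applies to the initial states. By (iv) and (8), the first beat occurs after $T_0\asymp1/\varepsilon$ spikes, with $u=\log(1/\varepsilon)+O(1)$.

If $f$ is a nonzero constant, the theorem follows by iterating (9). The errors are dominated by a geometric series, whose sum is small for large $H$.

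Let $f$ be nonconstant. Condition on the direction $\hat\omega=\omega/|\omega|$ and write $\varepsilon\omega=e^{-t}\hat\omega$. The variable $t-\log(1/\varepsilon)$ has a density that does not depend on $\varepsilon$. By (iv), the ray is a graph over the coordinate $\theta$ with first and second derivatives $O(\varepsilon)$, and $d\theta/dt$ varies by a factor $1+O(\varepsilon)$ over each unit interval of $\theta$.

Cut the ray into the pieces $\theta\in[-m+\varepsilon^{3/4},-m+1-\varepsilon^{3/4}]$. As in the last step of Lemma 4, $K^m$ maps them onto flat curves of level $\log(1/\varepsilon)+O(1)$, with distortion tending to $1$. The pieces have length $O(\varepsilon)$ in $t$, so the averages of the density over them converge to the density in $L^1$. By dominated convergence in $\hat\omega$, the law of the image is within $o(1)$ in total variation of a mixture of uniform laws on such flat curves.

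Apply Lemma 5 to each curve, with a threshold so large that the failure probability is below $\eta/4$. The difference $\tilde S_k-S_k$ is bounded, so we may increase the threshold by this bound to obtain $H$. The assertions then follow from the description of a passage in Sec. 5.1. ∎

### 6.3 Proof of Theorem 1

(a) By the law of large numbers, $S_k/k\to\Lambda$ almost surely, and $\inf_kS_k\ge\frac12\log(1/\varepsilon)$ with probability tending to $1$. For small $\varepsilon$, this event implies $k_H=\infty$. Intersect it with the event of Theorem 2. Then the distance from $\Gamma$ never exceeds $C\sqrt\varepsilon$ and tends to zero, and $k^{-1}\log T_k\to\Lambda$. By Proposition 3(iii), once $u$ is large the state lies outside a given neighbourhood of synchrony only for $\theta$ in a bounded interval. Hence the orbit synchronizes intermittently. Since $\eta$ was arbitrary, (a) follows.

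(b) A random walk with bounded, not identically zero increments and nonpositive mean is almost surely unbounded below. Thus $k_H<\infty$. On the event of Theorem 2, the orbit leaves $U=\{h>H+C\}$, which is a neighbourhood of $\Gamma$.

(c) Here $f$ is nonconstant. By the preceding proofs, with probability at least $1-\eta/2$ the orbit follows an infinite admissible chain $\gamma_0,\gamma_1,\dots$, for a fixed large threshold $H$. The points of the initial ray that follow its first $k$ steps form an interval. This interval is mapped onto $\gamma_k$, and it shrinks to the initial state as $k\to\infty$.

From $\gamma_k$ on, choose instead at each step an interval of Lemma 4 that meets $\{f<\frac12\min f\}$. Such an interval exists when $H$ is large. By (9), each step lowers the level by at least $\frac14|\min f|$. The errors in the shape are dominated by a geometric series with sum $O(e^{-H/2})$, so we can continue until the level is below $H$.

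We obtain initial states, arbitrarily close to the given one, whose orbits reach $h\le H+C'$, where $C'$ is independent of $k$ and $\varepsilon$. Take $U=\{h>H+C'+1\}$ and apply (a) to this $U$. ∎

## 7 Large populations

For large $N$ the drift can be read off from the PRC. The following theorem is proved in Appendix 9.4.

**Theorem 6.** *Fix $\varkappa>0$ and a real-analytic $2\pi$-periodic PRC with $Z(0)=0$, $Z''(0)>0$ and $Z>0$ on $(0,2\pi)$. For large $N$, assumptions (A1) and (A2) hold, and*

$$
\Lambda=\frac{\mathcal I(Z)}{N}+O(N^{-2}),
$$

*with $\mathcal I$ given by (1). If $Z(2\pi-\varphi)=Z(\varphi)$, then $\mathcal I(Z)=0$ and*

$$
\Lambda=\frac{\varkappa}{N^2}\int_0^{2\pi}\frac{Z'(\delta)^2}{Z(\delta)}\,d\delta+O(N^{-3}).
\tag{12}
$$

Thus Theorem 1(a) applies to large populations with any symmetric PRC of this class. The averaged model $\dot\varphi_i=1+\frac\varkappa N\sum_jZ(\varphi_i-\varphi_j)$ cannot show this effect. For symmetric $Z$ it preserves volume, so only a null set converges to $\Gamma$.

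For an asymmetric example, take $Z=(1-\cos\varphi)(1+bw(\varphi))$, where $w$ is an odd trigonometric polynomial and $b$ is small. This PRC is unimodal, and direct substitution gives

$$
\mathcal I(Z)=-2b\int_0^{2\pi}\frac{w(\delta)\cot(\delta/2)}{1+bw(\delta)}\,d\delta .
$$

Let $b>0$. For $w=-\sin\varphi$ the maximum of $Z$ lies in $(\pi,2\pi)$, and $\mathcal I=4\pi b+O(b^2)>0$. This agrees with the observation in [7] that a late maximum favours synchrony. For $w=\sin2\varphi$ the maximum also lies in $(\pi,2\pi)$, but $\mathcal I=-4\pi b+O(b^2)<0$.

Finally, take $w=\sin\varphi\,(1-\cos\varphi)^m$. Changing the sign of $b$ changes the sign of $\mathcal I$, but leaves the first $2m+2$ derivatives of $Z$ at the threshold unchanged.

### 7.1 A special case

For $Z=1-\cos\varphi$, the integral in (12) equals $2\pi$. Appendix 9.4 also gives the leading term of $f$:

$$
\Lambda=\frac{2\pi\varkappa}{N^2}+O(N^{-3}),\qquad
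f(\theta)=-\frac{2\pi}{N}\,\frac{\sin2\pi\theta}{\cosh(2\pi/\varkappa)-\cos2\pi\theta}+O(N^{-2}).
\tag{13}
$$

For large $N$ the drift is positive while $f$ changes sign. We conclude:

**Corollary 7.** *For $Z=1-\cos\varphi$ and every $\varkappa>0$, there is $N_0$ such that the conclusions of Theorem 1(a), Theorem 1(c) and Theorem 2 hold for all $N\ge N_0$.*

This PRC is the critical member $\beta=1/2$ of the family in [7]. Simulations started far from synchrony showed oscillating order parameters there. The corollary concerns states near synchrony and is compatible with that observation.

The sign in (13) is decided at second order in the pulse strength, so it depends on the precise rule (2). For comparison, consider quadratic integrate-and-fire neurons with voltage kicks of size $g>0$:

$$
-\cot\frac{\mu(\varphi)}2=-\cot\frac\varphi2+g .
$$

This map has the same infinitesimal PRC $1-\cos\varphi$. It satisfies (A1), with a $g$-dependent $Z$. The map $Y$ is translation by $a_0=(N-2)g$ in $X=-\cot(\delta/2)$, so (A2) holds too. Since $\mu'(2\pi-\delta)=(1+X^2)/(1+(X-g)^2)$, formula (6) and the product formula for the sine give

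$$
f(\theta)=\nu\log\frac{\cosh(2\pi/a_0)-\cos2\pi\big(\theta-\frac1{N-2}\big)}{\cosh(2\pi/a_0)-\cos2\pi\theta}.
$$

For every $N\ge4$ this function is nonconstant and has mean zero. The walk of Theorem 2 is then unbiased, and Theorem 1(b) applies.

## 8 Discussion

We have asked when the unstable synchronous state and its homoclinic connections attract nearby orbits, if the PRC is analytic across the threshold. Under (A1), (A2) and $f\not\equiv0$, this problem in $N-1$ dimensions reduces to one periodic function computed from the two-cluster map. Its mean decides local attraction, and its values are the increments of a random walk that governs the intervals between beats. When the mean is positive but some values are negative, most small perturbations synchronize although arbitrarily small changes make them escape from a fixed neighbourhood of $\Gamma$.

The results are local, and we do not claim attraction of almost all initial states. For $\Lambda\le0$ we show that most orbits leave a neighbourhood of $\Gamma$, but we do not exclude later returns. The case $f\equiv0$ is not covered. Neither are PRCs whose second derivative jumps at the threshold, such as the members $\beta\ne1/2$ of the family in [7].

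## 9 Appendix

### 9.1 Blow-up of the synchronous state

In (4), put $X=-\cot(\delta/2)$, $\sigma=\sin(\delta/2)$ and $r=q\sigma$. Then $\sigma W_i=rs_i-\cos(\delta/2)$, so the state is a smooth function of

$$
(\delta,r,s)\in D=[0,2\pi]\times[0,1)\times\mathcal S .
$$

The face $r=0$ covers $\Gamma_1$. The two faces $\sigma=0$ are collapsed to the synchronous state. Near them we also use the coordinates $v=1/X$ and $x=q/X$, for which

$$
-\tan\frac{\varphi_1-\varphi_i}2=\frac1{W_i}=\frac{v}{1+xs_i}.
$$

So $(v,x,s)$ are polar coordinates at the synchronous state, with radius $|v|$. On $\delta=0$ we have $x=-r$, and the pairs $(x,s)$ with $-1<x<0$ parametrize the directions in which oscillator $1$ is first. On $\delta=2\pi$ we have $x=r$, and $0<x<1$ gives the directions in which it is last.

Let $\mathcal A$ be the class of functions that are smooth up to the boundary near $\partial D=\{r\sigma=0\}$. We write $e\mathcal A$ for $e$ times such a function. Statements involving $v$ and $x$ are understood near $\sigma=0$. We repeatedly use Hadamard's lemma: a smooth function that vanishes on $r=0$, and to order $j$ on $\sigma=0$, lies in $r\sigma^j\mathcal A$.

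**The spikes.** The map $P_k$ multiplies $|\sin\frac{\varphi_i-\varphi_l}2|$ by $m(\varphi_i-\varphi_k,\varphi_l-\varphi_k)$, where

$$
m(y,z)=\frac{\sin\frac{\mu(y)-\mu(z)}2}{\sin\frac{y-z}2}=1+\frac g2(y+z)+O(y^2+z^2)
\tag{14}
$$

is smooth and positive on the two-torus. We have

$$
|W_i-W_l|=\Big|\sin\frac{\varphi_i-\varphi_l}2\Big|\Big/\Big|\sin\frac{\varphi_1-\varphi_i}2\,\sin\frac{\varphi_1-\varphi_l}2\Big| .
$$

Hence $P_k$ multiplies each difference $W_i-W_l$ by a positive element of $\mathcal A$. On $r=0$ this factor does not depend on $i,l$. Near $\sigma=0$ it equals $1+2g/W_k+v^2\mathcal A$, where $1/W_1:=0$. Therefore

$$
s\circ P_k=s+r\sigma^2\mathcal A,\qquad q\circ P_k=q\,(1+2g/W_k+v^2\mathcal A).
$$

The function $\cot(y/2)-\cot(\mu(y)/2)$ is smooth on the circle and equals $g$ at $0$. So $P_k$ changes $W_k$ by $g+v\mathcal A$ if $k\ne1$, while $P_1$ changes every $W_i$ by $-g+v\mathcal A$. Since $X=(W_2+W_N)/2$, both cases give

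$$
X\circ P_k=X-g+2gX/W_k+v\mathcal A .
$$

Each $P_k$ thus extends smoothly near $\partial D$, preserves $r=0$, and fixes the faces $\sigma=0$ pointwise. Composing, with $G=Ng$, we get

$$
s\circ K=s+r\sigma^2\mathcal A,\qquad x\circ K=x(1+Gv+v^2\mathcal A),\qquad X\circ K=X+a(x,s)+v\mathcal A,
\tag{15}
$$

where

$$
a(x,s)=-G+2g\sum_{i=2}^N\frac1{1+xs_i},\qquad a(0,s)=a_0=G\nu .
$$

**The height.** By (14), $h\circ K-h$ is smooth on the torus of all states. It vanishes at the synchronous state, and its linear part there is $-\frac g{2N}\sum_{i,k}(\varphi_i+\varphi_{i+1}-2\varphi_k)=0$. On $\Gamma_1$ it equals $\psi$. Consequently

$$
h\circ K=h+\psi(\delta)+r\sigma^2\mathcal A .
\tag{16}
$$

Put $p(s)=\prod_{i=2}^{N-1}(s_{i+1}-s_i)$. From (3) and (4),

$$
e^{-Nh}=q^{N-2}\,p(s)\prod_{i=2}^N(1+W_i^2)^{-1}.
$$

Thus $e^{-h}$ is $\sigma r^\nu$ times a positive element of $\mathcal A$. Near $\sigma=0$,

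$$
e^{-h}=|v|\,\Pi(x,s)\,(1+v\mathcal A),\qquad \Pi=|x|^\nu\, p(s)^{1/N}\prod_{i=2}^N(1+xs_i)^{-2/N},
\tag{17}
$$

and direct differentiation gives $x\,\partial_x\log\Pi=a/G$.

### 9.2 A time coordinate

**Construction.** Define

$$
\mathcal L(x,s)=\frac1G\int_0^1\Pi(tx,s)\,\frac{dt}t,\qquad A=\mathcal L/\Pi .
$$

On each side of $0$, the function $\mathcal L$ increases strictly with $|x|$. It is finite at $x=\pm1$ because $2/N<1$. The function $A$ is smooth and positive for $|x|<1$, and

$$
A(0,s)=1/a_0,\qquad aA+Gx\,\partial_xA=1 .
\tag{18}
$$

Choose a smooth increasing diffeomorphism $\Theta:(0,2\pi)\to\mathbb R$ that equals $\Phi$ near $0$ and $\Phi_+$ near $2\pi$. Near either face $\sigma=0$, set $\tau_0=\Theta(\delta)+X(A-1/a_0)$. By (5),

$$
\tau_0=XA(x,s)+\mathrm{const}\cdot\log|v|+\mathcal A .
\tag{19}
$$

By (15) and (18), the smooth function $\tau_0\circ K-\tau_0-1$ vanishes on $v=0$. It also vanishes on $x=0$, where $\tau_0$ is a Fatou coordinate. So it equals $xv\,E(v,x,s)$ with $E$ smooth. Put

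$$
\tau=\tau_0-\frac1G\int_0^xE(0,t,s)\,dt .
$$

Then (15) gives $\tau\circ K=\tau+1+xv^2\mathcal A$, and $\tau$ still has the form (19).

Extend $\tau$ along the face $r=0$ by multiplying $\tau-\Theta(\delta)$ with a cut-off function of $\delta$ that is supported near the endpoints and equals $1$ close to them. With $\hat Y=\Theta\circ Y\circ\Theta^{-1}$, we obtain

$$
\tau=\Theta(\delta)+\frac r\sigma\mathcal A,\qquad \tau\circ K=\hat Y(\tau)+r\sigma^2\mathcal A .
\tag{20}
$$

**The chart.** Restrict to $r\le r_0<1$, to a compact set of shapes, and to large $h$. Then $r\sigma\le\sigma r^\nu=O(e^{-h})$, so these states are near $\partial D$. Moreover,

$$
1+|\tau|\asymp\frac1\sigma,\qquad r\sigma^2=O\Big(\frac{e^{-h}}{1+|\tau|}\Big).
\tag{21}
$$

Evaluate the forms $\sigma\,d\tau$ and $dh$ on the vector fields $\sigma\partial_\delta$ and $r\partial_r$. The resulting matrix has entries in $\mathcal A$. On $r=0$ it is triangular, with diagonal entries $\sigma^2\Theta'>0$ and $-\nu$. On $\sigma=0$ we may equivalently use $v\,d\tau,dh$ and $v\partial_v,x\partial_x$. This gives

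$$
\begin{pmatrix}-A&x\,\partial_xA\\-1&-a/G\end{pmatrix},
$$

whose determinant is $1/G$ by (18). So $(\tau,h,s)$ are local coordinates. Since also $\sigma\partial_s\tau,\ \partial_sh\in\mathcal A$, their coordinate vector fields are $\mathcal A$-linear combinations of

$$
\sigma\partial_\delta,\qquad r\partial_r,\qquad \partial_{s_i}.
\tag{22}
$$

For fixed $s$, a high level set of $h$ in $\{r\le r_0\}$ is a compact one-dimensional manifold on which $\tau$ has no critical point. It therefore has no closed component. By (17), it has exactly two boundary points on $r=r_0$, one near each face $\sigma=0$. Hence it is a single arc on which $\tau$ is monotone, and the coordinates are global.

Where $x$ is bounded away from $0$, formulas (17) and (19) give

$$
\tau=\operatorname{sign}(x)\,e^h\mathcal L(x,s)+\mathrm{const}\cdot h+\mathcal A .
\tag{23}
$$

So $\tau e^{-h}$ ranges from $-\mathcal L(-r_0,s)+o(1)$ to $\mathcal L(r_0,s)+o(1)$.

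**Derivatives of the errors.** Let $\mathcal B\supset\mathcal A$ be the algebra of functions that are bounded in our region together with all iterated derivatives along the fields (22). These fields preserve $r\sigma^2\mathcal B$. Hence so do the partial derivatives in $(\tau,h,s)$.

Put $\hat\psi=\psi\circ\Theta^{-1}$. Both $\psi$ and $1/\Theta'$ are $\sigma^2$ times a smooth function, so $\hat\psi^{(j)}(\tau)=O((1+|\tau|)^{-2-j})$. For $0\le t\le1$, the function $\tau_t=\Theta+t(\tau-\Theta)$ satisfies $\sigma\tau_t\in\mathcal B$ and $1+|\tau_t|\asymp1/\sigma$, uniformly in $t$. Thus $\hat\psi'(\tau_t)\in\sigma^3\mathcal B$, and

$$
\hat\psi(\tau)-\psi(\delta)=(\tau-\Theta)\int_0^1\hat\psi'(\tau_t)\,dt\in r\sigma^2\mathcal B .
$$

Together with (15), (16), (20) and (21), this proves

$$
K(\tau,h,s)=\big(\hat Y(\tau),\ h+\hat\psi(\tau),\ s\big)+O_2\Big(\frac{e^{-h}}{1+|\tau|}\Big).
\tag{24}
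$$

### 9.3 Change of the leading oscillator

The map $F$ is a diffeomorphism fixing the synchronous state, so it lifts smoothly to polar coordinates. It maps the open face $\{\delta=2\pi,\ 0<x<1\}$ diffeomorphically onto $\{\delta=0,\ -1<x<0\}$, by a map $(x,s)\mapsto(\tilde x(x,s),\chi s)$. Relabelling preserves $h$. Near the first face we therefore have

$$
h\circ F=h+v\mathcal A,\qquad s\circ F=\chi s+v\mathcal A,
\tag{25}
$$

and, by (23),

$$
\tau-\tau\circ F=e^h\,\ell+\mathrm{const}\cdot h+\mathcal A,\qquad \ell=\mathcal L(x,s)+\mathcal L(\tilde x,\chi s).
\tag{26}
$$

The function $\ell$ does not depend on $x$. Indeed, $F$ commutes with $K$, so the left side of (26) changes by $O(v^2)$ under $K$. By (15) and (16), the right side changes by $e^hGxv\,\partial_x\ell+O(v)$. Since $e^hv\asymp1$, it follows that $\partial_x\ell=0$.

Hence $\ell=\ell(s)$ is smooth and positive, and the bijection $x\mapsto|\tilde x|$ of $(0,1)$ is decreasing. Letting $x$ tend to $1$ and to $0$ gives

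$$
\ell(s)=\mathcal L(1,s)=\mathcal L(-1,\chi s).
\tag{27}
$$

**Proof of Proposition 3.** Define

$$
\theta=\Phi\circ\Theta^{-1}(\tau),\qquad u=h-\Sigma(\theta),\qquad \Sigma(\theta)=\sum_{n\ge1}\psi\big(\Phi^{-1}(\theta-n)\big).
$$

The difference $\theta-\tau$ vanishes for large negative $\tau$ and is periodic for large positive $\tau$. The function $\psi\circ\Phi^{-1}$ and all its derivatives are $O((1+|\theta|)^{-2})$. Thus this change of coordinates and its inverse have bounded derivatives of every positive order. It conjugates the main term of (24) to translation by $(1,0,0)$, which proves (i).

The bounds on $\hat\psi$ also give

$$
\Sigma(\theta)=f(\theta)+O_2(1/\theta)\quad(\theta\to+\infty),\qquad
\Sigma^{(j)}(\theta)=O(|\theta|^{-1-j})\quad(\theta\to-\infty).
\tag{28}
$$

By (23), (27) and (28), the chart covers $Q$ if $r_0$ is close enough to $1$.

In the region of (ii), $\tau e^{-h}/\ell(s)$ stays in a compact subset of $(0,1)$. Since $|\tau|e^{-h}=O(r^\nu)$, the variable $r$ is bounded below, and by (23) $x$ stays in a compact subset of $(0,1)$. So (25) and (26) apply, with $v\asymp e^{-u}$, and the image lies in the chart for $r_0$ close to $1$. Substituting $\tau=\theta+O_2(1)$ and $h=u+f(\theta)+O_2(e^{-u})$ gives the first and third components in (ii).

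The value $\theta\circ F=\tau\circ F$ is negative, its modulus is comparable to $e^u$, and its first two derivatives are $O(e^u)$. By (28), $\Sigma(\theta\circ F)=O_2(e^{-u})$. This gives the second component.

For (iii), note that $\Sigma$ is bounded. The gaps $d_2,\dots,d_{N-1}$ and the difference $d_1-\delta$ are smooth and vanish on $\partial D$, so they are $O(r\sigma)=O(e^{-u})$. If $\theta$ stays bounded and $u\to\infty$, then $r\to0$, and (20) gives $\delta-\Phi^{-1}(\theta)\to0$. If $|\theta|$ is large, then $\delta$ and $\Phi^{-1}(\theta)$ are close to the same endpoint.

For (iv), along the ray $e^{-t}\omega$ the quantities $e^{-t}W_i$ are smooth functions of $e^{-t}$ with distinct negative limits. Hence $e^tv$, $x$ and $s$ are smooth in $e^{-t}$, with limits in $(-\infty,0)$, $(-1,0)$ and $\mathcal S$. The claim follows from (17), (23), (27) and (28). ∎

### 9.4 Expansion for large populations

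We prove Theorem 6 and formula (13). Put $\alpha=\varkappa/N$, $\Delta=(N-2)\alpha$ and

$$
\xi(\delta)=\int_\pi^\delta\frac{dt}{Z(t)} .
$$

All estimates are uniform in $\delta$ and in large $N$. Assumption (A1) is immediate. With $\sigma=\sin(\delta/2)$, we have $Z\asymp\sigma^2$, $Z'=O(\sigma)$, $1+|\xi|\asymp1/\sigma$, and

$$
\frac{d\log Z}{d\xi}=Z',\qquad \frac{dZ'}{d\xi}=O(\sigma^2).
\tag{29}
$$

For $b=O(\alpha)$, the jump $\delta\mapsto\delta+bZ(\delta)$ changes $\xi$ by

$$
\int_0^b\frac{Z(\delta)\,dt}{Z(\delta+tZ(\delta))}=b-\frac{b^2}2Z'(\delta)+O(\alpha^3\sigma^2).
$$

The map $Y$ consists of one jump with $b=-\alpha Z(2\pi-\delta)/Z(\delta)$, followed by $N-1$ jumps with $b=\alpha$. The quotient $Z(2\pi-\delta)/Z(\delta)$ is analytic on the circle and equals $1+z_1Z'+O(\sigma^2)$ for some constant $z_1$. Summing the jumps gives

$$
\xi\circ Y-\xi=\Delta-\zeta\Delta Z'+O(\alpha\sigma^2),\qquad \zeta=\frac{\alpha z_1+N\alpha^2/2}{\Delta}=O(\alpha).
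$$

This is positive for large $N$, which proves (A2). By (29), the coordinate $\Psi=\xi+\zeta\log(Z/Z(\pi))$ satisfies

$$
\Psi\circ Y=\Psi+\Delta+O(e_N\sigma^2)
\tag{30}
$$

with $e_N=N^{-1}$.

If $Z$ is symmetric, (30) holds with $e_N=N^{-2}$. In that case the quotient is identically $1$ and $\zeta\Delta=N\alpha^2/2$, so

$$
\xi\circ Y-\xi=\Delta-\zeta\Delta\cdot\frac1N\sum_{j=1}^NZ'(\delta^{(j)})+O(\alpha^2\sigma^2).
$$

Here the jumps start at points with $\xi(\delta^{(j)})=\xi+j\alpha+O(\alpha)$. By (29), the average in this formula differs by $O(\alpha\sigma^2)$ from the mean of $Z'$ over $[\xi,\xi\circ Y]$. That mean is $(\log Z\circ Y-\log Z)/\Delta+O(\alpha\sigma^2)$, and the claim follows.

By (30), $\Psi-\Delta\Phi$ has total variation $O(e_N)$ along each orbit of $Y$. By (5), it has the form $c_1/\delta+c_2\log\delta+c_3+o(1)$ as $\delta\to0$, so $c_1=c_2=0$. It is therefore $c_3+O(e_N)$ everywhere. Since it vanishes at $\pi$,

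$$
\Psi=\Delta\Phi+O(e_N).
$$

Regard $R=-\log\mu'(2\pi-\delta)$ as a function of $\Psi$. Its derivative is $O(\alpha/(1+\Psi^2))$, so (6) gives

$$
f(\theta)=\nu\lim_{m\to\infty}\sum_{|n|\le m}R\big(\Delta(\theta+n)\big)+O(\alpha e_N).
\tag{31}
$$

Integrate over $\theta$, using $\nu/\Delta=1/\varkappa$ and $d\Psi=(1+\zeta Z')\,d\delta/Z$. Because $R=O(1/|\Psi|)$ and $\Psi(2\pi-t)/\Psi(t)\to-1$ as $t\to0$, symmetric cut-offs in $\Psi$ and in $\delta$ give the same principal value. We obtain

$$
\Lambda=\frac1\varkappa\,\mathrm{p.v.}\!\int_0^{2\pi}\Big(-\alpha Z'(2\pi-\delta)+\frac{\alpha^2}2Z'(2\pi-\delta)^2\Big)\big(1+\zeta Z'(\delta)\big)\frac{d\delta}{Z(\delta)}+O(\alpha e_N).
$$

The leading term is $\mathcal I(Z)/N$. The other terms are absolutely convergent integrals of size $O(N^{-2})$. For symmetric $Z$ we have $Z'(2\pi-\delta)=-Z'(\delta)$, $\mathrm{p.v.}\int Z'/Z=0$ and $\zeta=\alpha/2+O(\alpha^2)$. This gives (12) and proves Theorem 6. ∎

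For $Z=1-\cos\varphi$ we have $\xi=-\cot(\delta/2)$ and $\sin\delta=-2\xi/(1+\xi^2)$. Hence

$$
R=-\frac{2\alpha\Psi}{1+\Psi^2}+O\Big(\alpha^2\,\frac{\log(2+|\Psi|)}{1+\Psi^2}\Big).
$$

By (31) and the partial fraction expansion of the cotangent,

$$
f(\theta)=-\frac{2\pi}N\operatorname{Re}\cot\pi\Big(\theta+\frac{\mathrm i}{\Delta}\Big)+O(N^{-2}).
$$

Since $\Delta=\varkappa+O(1/N)$, this is the formula for $f$ in (13).
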